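# $\epsilon$-Best-Set Identification in Pay-Per-Reward Bandits and the VC Dimension of Unions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pay-per-reward bandit, pulling an arm costs its expected reward. Sabato showed that a near-best arm can be found at a cost linear in the total expected reward $W$. We determine when the same holds for finding a near-best *set* of arms, in a menu of overlapping sets taken from a class $\mathcal F$. Rewards are independent and in $[0,1]$, and each set on the menu has expected reward at most one. Let $D(r)$ be the VC dimension of the unions of $r$ members of $\mathcal F$. For every class of finite VC dimension with at least two members, and every fixed small $\epsilon$, the optimal worst-case cost per unit of total reward, over totals up to $W$, is $\Theta(\max_{r\le W}D(r)/r)$. Hence the cost is linear in $W$ if and only if $D(r)=O(r)$. It is $O(W)$ for disks, $\Theta(W\log\log W)$ for axis-parallel rectangles, and $\Theta(dW\log W)$ for halfspaces in dimension $d\ge4$. As functions of $\epsilon$, our bounds differ by a factor of $\log(1/\epsilon)/\epsilon$.

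## 1 Introduction

Consider an advertiser who runs a pay-per-click survey in order to choose a campaign. A campaign usually targets many user profiles at once: everyone living within some radius of a point, everyone in a bracket of age and income, or everyone whose linear score passes a threshold. The candidate campaigns are numerous and overlap heavily. How many clicks must be paid for before a nearly optimal one can be named?

Each profile is an arm of a stochastic multi-armed bandit, and pulling it costs its expected reward. This is the *Pay-Per-Reward* (PPR) setting of Sabato [18]. She studied campaigns that consist of one arm, and showed that for independent arms an $\epsilon$-best one can be found with probability $1-\delta$ at a cost of $O(W\log(1/\delta)/\epsilon^2)$, where $W$ is the total expected reward. As in median elimination [11], adaptivity removes the logarithm that a union bound would introduce.

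Suppose now that the campaigns are sets from a class of VC dimension $d$, and fix $\epsilon$. Pulling all arms equally often solves the problem at a cost of $O(dW\log W)$, by the usual VC argument. Elimination offers no evident improvement, since after half of the campaigns are discarded, the others may still cover every arm. We ask for which classes the logarithm can be avoided, and what replaces it for the other classes.

*Our contribution.* We answer both questions for every VC class, at fixed accuracy. We assume independent rewards in $[0,1]$, campaigns of expected reward at most one, and a known bound $W$. Let $D(r)$ be the VC dimension of the unions of $r$ sets of the class, and let $\kappa(W)=\max_{r\le W}D(r)/r$. We give an algorithm, SET-PPR, with an expected cost of
$$O\big(\kappa(W)\,W\,\epsilon^{-3}\log(1/\epsilon)\log(1/\delta)\big),$$
whatever the number of arms. We also prove that any algorithm pays $\Omega(\kappa(W)/\epsilon^2)$ per unit of total reward on some menu of sets from the class. The constants are universal. Thus, although the task is to output a single set, its cost is determined by unions of up to $W$ sets. In particular, disks, rectangles and halfspaces in $\mathbb R^4$ all have constant VC dimension, but their costs have three different orders of growth.

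The main obstacle for the algorithm is selection bias. It must re-examine the arms that make poor campaigns look good. These arms might be exactly the ones at which the best campaign was clicked, and then all the evidence for the best campaign is erased. SET-PPR therefore re-examines an arm according to what *would* have happened had that arm been clicked. The main obstacle for the lower bound is that we are given only a set shattered by unions, with no further structure. We use it to construct many decoy campaigns, among which one good campaign can be hidden.

We do not determine the optimal dependence on $\epsilon$. For single arms, the bound of [18] is better in $\epsilon$, and it also allows some heavy-tailed and dependent rewards. We study the cost of exploration only, and make no claim about running time.

**Paper structure** Section 2 defines the problem, and Section 3 states the results. Section 4 presents SET-PPR, which is analyzed in Section 5. The lower bound is proved in Section 6, and Section 7 concludes. Two supporting proofs appear in the supplementary material.

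### 1.1 Related work

For unit-cost pulls, the upper and lower bounds for $\epsilon$-best-arm identification are due to [11] and [13]. The closest work to ours is [18]. Choosing a set of arms is known as combinatorial pure exploration. It has been studied for matroids [7] and for general families [8, 5, 12], with bounds based on the VC dimension in [12]. These works count pulls, and do not address the growth of the PPR cost with $W$.

For a class of VC dimension $d$, one has $D(r)=O(dr\log r)$ [2]. The logarithm is sometimes necessary [10], and in particular it is necessary for halfspaces in dimension at least four [9]. Our geometric examples also use known bounds on $\epsilon$-nets [15, 1, 17].

Several ideas in the proofs come from other areas. Sampling lightly everywhere and more heavily where needed is a classical method in geometry [6]. Asking how a procedure would treat a point, had the point been in the sample, is the idea behind conformal prediction [19]. The lower bound uses Marton's coupling [14], and a fingerprint argument modeled on Theorem E of Campos and Samotij [4]. Recent results on containers and thresholds [3, 16] are close in spirit to our Lemma 6.2. They lose a logarithm of the number of vertices, which here is as large as the effect being measured, so we give a direct proof for the distributions that we need.

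## 2 Setting and Preliminaries

Let $\mathcal F$ be a class of subsets of a domain. We assume throughout that it has finite VC dimension and at least two members. A *trace* on a set $Z$ is a set $F\cap Z$ with $F\in\mathcal F$. For an integer $r\ge1$, let $D(r)$ be the VC dimension of the unions of at most $r$ members of $\mathcal F$, including the empty union. For $W\ge1$, define
$$\kappa(W):=\max_{1\le r\le W}D(r)/r\ \ge 1 .$$

An instance consists of a finite set $Z$ of domain points, called *arms*, and a non-empty family $\mathcal M$ of traces on $Z$, called the *menu*. Each $F\in\mathcal M$ has a known fee $b_F\in[0,1]$, which may be zero. Arm $z$ has an unknown reward distribution with mean $w_z$, called its *weight*. For a vector $g$ indexed by arms, write $g(A):=\sum_{z\in A}g_z$.

**Assumption 2.1.** *Rewards lie in $[0,1]$ and are independent across arms and pulls.*

**Assumption 2.2.** *We have $w(F)\le1$ for all $F\in\mathcal M$, and $w(Z)\le W$ for a known $W\ge1$.*

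The algorithm pulls arms adaptively, and pays $w_z$ for each pull of $z$. It must return an *$\epsilon$-best* set, which is a member of $\mathcal M$ whose value $w(F)-b_F$ is within $\epsilon$ of the maximum. Singletons without fees give the problem of [18]. We may assume that rewards are Bernoulli, by replacing a reward $X$ with a coin flip of bias $X$. A reward of one is a *click*.

Consider the algorithms that succeed with probability at least $3/4$ on every instance satisfying the assumptions. Let $\mathrm{Cost}(W,\epsilon)$ be the infimum of their worst-case expected costs. The worst case ranges over arms, menus, fees and reward distributions. The cost per unit of total reward is
$$\mathrm{Price}(W,\epsilon):=\sup_{1\le V\le W}\mathrm{Cost}(V,\epsilon)/V .$$

We use Sauer's lemma in the following form: for real $d\ge1$, a class of VC dimension at most $d$ has at most $(e\max(1,N/d))^d$ traces on $N$ points.

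The lower bound also needs a fact about random sets. Let $|Z|=K$, $p\le1/2$ and $\mu:=pK$. Let $x$ be a *$p$-random* subset of $Z$, meaning that each point is included independently with probability $p$. For $\gamma\in(0,1)$, put $H(\gamma):=\gamma\log(2e/\gamma)$ and $\omega(\gamma):=\sqrt{12H(\gamma)}$. Both tend to zero with $\gamma$. We have
$$\sum_{S\subseteq Z,\ |S|\le\gamma\mu}(2p)^{|S|}\le\sum_{i\le\gamma\mu}\frac{(2\mu)^i}{i!}\le e^{H(\gamma)\mu}.\tag{1}$$
The next lemma is proved in Appendix A.

**Lemma 2.3.** *Let $\mathcal A$ be a family of subsets of $Z$ of size at most $2\mu$, with $\mathbb P[x\in\mathcal A]\ge e^{-\gamma\mu}$. Assign to each $I\in\mathcal A$ a subset $S(I)\subseteq I$ of size at most $\gamma\mu$. Then there is a set $S$ such that $\mathcal I:=\{I\setminus S: I\in\mathcal A,\ S(I)=S\}$ is non-empty and*
$$\mathbb E\min_{y\in\mathcal I}|x\triangle y|\le\omega(\gamma)\mu .$$

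## 3 Main result

**Theorem 3.1.** *There are universal constants $c,C,\epsilon_0>0$ such that for every class $\mathcal F$ as above, all $W\ge1$ and all $\epsilon\le\epsilon_0$,*
$$c\,\frac{\kappa(W)}{\epsilon^2}\ \le\ \mathrm{Price}(W,\epsilon)\ \le\ C\,\frac{\kappa(W)\log(1/\epsilon)}{\epsilon^3}.$$
*In particular, for any fixed $\epsilon\le\epsilon_0$, we have $\mathrm{Cost}(W,\epsilon)=O(W)$ if and only if $D(r)=O(r)$.*

The theorem combines the following two results.

**Theorem 3.2.** *Let $\epsilon,\delta\in(0,1/2]$. Under Assumptions 2.1 and 2.2, SET-PPR returns an $\epsilon$-best set with probability at least $1-\delta$. Its expected cost is at most a universal constant times $\kappa(W)W\epsilon^{-3}\log(1/\epsilon)\log(1/\delta)$.*

**Theorem 3.3.** *For every $C_0\ge1$ there are $c,\kappa_0,\epsilon_0>0$ with the following property. Suppose that $D(r)/r\ge\kappa_0$, and that $D(r')/r'\le C_0D(r)/r$ for all $r'\le r$. Then $\mathrm{Cost}(r,\epsilon)\ge cD(r)/\epsilon^2$ for all $\epsilon\le\epsilon_0$. For these $\epsilon$, a lower bound of $cD(r)$ holds even if all fees are zero.*

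*Proof of Theorem 3.1.* The upper bound follows from Theorem 3.2, since $\kappa$ is non-decreasing. For the lower bound, take $C_0=1$. If $\kappa(W)\ge\kappa_0$, apply Theorem 3.3 to an $r$ that attains $\kappa(W)$.

Otherwise, it suffices to show that $\mathrm{Cost}(1,\epsilon)=\Omega(1/\epsilon^2)$. Take a single arm $z$ on which two members of $\mathcal F$ differ, and the menu $\{\emptyset,\{z\}\}$ with fees $0$ and $1/2$. The algorithm must distinguish the Bernoulli means $1/2\pm2\epsilon$. This takes $\Omega(1/\epsilon^2)$ pulls in expectation (see, e.g., [13]), each of constant cost. $\square$

For the standard geometric classes, we obtain the cost itself. The proof is in Appendix B.

**Corollary 3.4.** *For every sufficiently small fixed $\epsilon$, as $W\to\infty$, $\mathrm{Cost}(W,\epsilon)$ is*

- *$O(W)$ for disks in the plane and for halfspaces in $\mathbb R^3$;*
- *$\Theta(W\log\log W)$ for axis-parallel rectangles in the plane;*
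- *$\Theta(dW\log W)$ for halfspaces in $\mathbb R^d$ with $d\ge4$.*

## 4 The SET-PPR algorithm

The algorithm works with distributions $\pi$ on the menu. Let $\pi_z$ be the probability that a set drawn from $\pi$ contains $z$. For a vector $g$ and an integer $r\ge1$, define
$$\langle g,\pi\rangle:=\sum_z g_z\pi_z,\qquad \Psi_r(g,\pi):=\sum_z g_z\,\frac{1-(1-\pi_z)^r}{r}.$$
Equivalently, $\Psi_r(g,\pi)=\frac1r\mathbb E\,g(F_1\cup\dots\cup F_r)$, where the $F_i$ are drawn independently from $\pi$. For $g\ge0$, it is concave in $\pi$ and at most $\langle g,\pi\rangle$, with equality if $r=1$.

The core of SET-PPR is the recursive procedure Refine, listed in Alg. 1. There, $\mathrm{Sample}(O)$ pulls each arm of $O$ exactly $n$ times and returns the vector of empirical means, which is zero outside $O$. For such a vector $B$, we denote by $B^z$ the vector obtained by changing the first reward of arm $z$ to a click. Ties are broken by a fixed rule, and $C_1$ is a large universal constant.

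---

**Algorithm 1** $\mathrm{Refine}(R,h,V,\eta)$

**Input:** A set of arms $R$; a continuous concave function $h$ of $\pi$; a number $V>0$; $\eta\in\{1/2,1/4,\dots\}$.
**Output:** A vector $g\ge0$ and a distribution $\hat\pi$ on $\mathcal M$.

1. Set $r\leftarrow\lceil\eta^2V/128\rceil$ and $n\leftarrow\lceil C_1\kappa(W)\eta^{-2}\log(1/\eta)\rceil$.
2. If $r=1$, set $g\leftarrow\mathrm{Sample}(R)$, and **return** $g$ and a maximizer of $h(\pi)+\langle g,\pi\rangle$.
3. Set $R_1\leftarrow\emptyset$. For $t=1,\dots,1/\eta$, perform lines 4–9.
4. &emsp; $O_t\leftarrow R\setminus R_t$ and $A\leftarrow\mathrm{Sample}(O_t)$.
5. &emsp; $(g',\pi^t)\leftarrow\mathrm{Refine}\big(R_t,\ h+\Psi_r(A,\cdot),\ \eta V/32,\ \eta/2\big)$.
6. &emsp; $B\leftarrow\mathrm{Sample}(O_t)$.
7. &emsp; For a vector $B'\ge0$, let $\sigma(B')$ maximize $h(\pi)+\langle g',\pi\rangle+\Psi_r(B',\pi)$, and let $q_z(B'):=1-(1-\sigma(B')_z)^{r-1}$.
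8. &emsp; $g^t_z\leftarrow g'_z+B_z(1-q_z(B))$ for all $z$.
9. &emsp; Form $R_{t+1}$ by adding to $R_t$ each $z\in O_t$ with probability $q_z(B^z)$.
10. **Return** $(g^t,\pi^t)$ for a uniformly random $t$.

---

SET-PPR takes $\eta$ to be the power of two in $(\epsilon/64,\epsilon/32]$, and sets $h(\pi):=-\mathbb E_{F\sim\pi}b_F$. It calls $\mathrm{Refine}(Z,h,W,\eta)$ independently $\lceil\log_2(2/\delta)\rceil$ times, and draws one candidate from each returned distribution. It then pulls every arm $\lceil C_1\epsilon^{-2}\log(1/\delta)\rceil$ more times, and returns the candidate with the largest empirical value.

We now explain the procedure. The arms in $R_t$ have been *promoted*. Their total weight is small, so the recursive call can afford to sample them heavily. The other arms are sampled lightly, and their clicks are credited through $\Psi_r$. This prevents a few lucky clicks from being counted again and again. It also means that the light sample needs to be accurate only for unions of $r$ sets, and only up to an error of $\eta r$. This is where $D(r)$ enters.

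The vector $g$ is an estimate of $w$ that certifies the quality of $\hat\pi$. In line 8, clicks that are already covered by $\sigma(B)$ are discounted, after which no set appears much better than $\hat\pi$. The discount may also harm the best set. Line 9 limits this harm: in expectation, the weight that a set loses in a round equals its newly promoted weight. A set has only one unit of weight to promote, so its average loss over $1/\eta$ rounds is at most $\eta$. Computing $q_z(B^z)$ requires no additional pulls.

## 5 Analysis

In this section we prove Theorem 3.2. Write $\kappa:=\kappa(W)$, and let $w_O$ be the vector equal to $w$ on $O$ and to zero elsewhere. The numbers $V,\eta,r,n$ depend only on the depth of the recursion, which is finite. Every call has $r\le W$, so $D(r)\le\kappa r$. Every call also has $V\le128r/\eta^2$. The inputs $R$ and $h$ may depend on earlier randomness, and expectations include that randomness.

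We first state three lemmas. Their proofs follow the proof of the theorem.

**Lemma 5.1.** *In a call with parameters $V$ and $\eta$, let $O$ be determined by the past, with $\mathbb E\,w(O)\le V$. If $A=\mathrm{Sample}(O)$, then $\mathbb E\sup_\pi|\Psi_r(A,\pi)-\Psi_r(w_O,\pi)|\le\eta$.*

**Lemma 5.2.** *Condition on everything before line 6 of round $t$. For every $z\in O_t$,*
$$\mathbb E[B_z\,q_z(B)]=w_z\,\mathbb P[z\in R_{t+1}].$$

**Lemma 5.3.** *If $\mathbb E\,w(R)\le V$, then $\mathrm{Refine}(R,h,V,\eta)$ satisfies the following.*

1. *$\mathbb E\,g(F)\ge\mathbb E\,w(F\cap R)-2\eta$ for every fixed $F\in\mathcal M$.*
2. *$\mathbb E\max_\pi[h(\pi)+\langle g,\pi\rangle]\le\mathbb E[h(\hat\pi)+\langle w_R,\hat\pi\rangle]+6\eta$.*
3. *Its expected cost is at most $8C_1\kappa V\eta^{-3}\log(1/\eta)$.*

*Proof of Theorem 3.2.* Let $F^*$ be a best set. By parts 2 and 1 of Lemma 5.3, the expected value of a candidate is at least
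$$\mathbb E[g(F^*)-b_{F^*}]-6\eta\ \ge\ w(F^*)-b_{F^*}-8\eta .$$
Since $8\eta\le\epsilon/4$, Markov's inequality shows that the candidate is $\epsilon/2$-best with probability at least $1/2$. Hence some candidate is $\epsilon/2$-best with probability at least $1-\delta/2$.

The total reward of a candidate in one pass over the arms is a sum of independent Bernoulli variables, with variance at most one. By Bernstein's inequality and a union bound, the final pulls estimate all the candidates to within $\epsilon/4$ with probability at least $1-\delta/2$. This proves correctness. The cost bound follows from part 3 of Lemma 5.3. $\square$

*Proof of Lemma 5.1.* Let $U$ range over the unions of at most $r$ menu sets, and put $\Delta:=n\,\mathbb E\max_U|A(U)-w_O(U)|$. By the union formula for $\Psi_r$, it suffices to show that $\Delta\le\eta nr$.

Let $N$ be the total number of clicks, and let $M$ be the largest number of clicks in a set $U$. Then $\mathbb EN\le nV$. Also $\mathbb EM\le nr+\Delta$, since $w(U)\le r$. By Sauer's lemma, the sets $U$ have at most $T:=(e(1+N/(\kappa r)))^{\kappa r}$ traces on the clicked arms. Symmetrization, the maximal inequality for finitely many Rademacher sums, and Cauchy–Schwarz give
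$$\Delta\le2\,\mathbb E\sqrt{2M\log(2T)}\le\sqrt{8\Gamma(nr+\Delta)},\qquad\text{where }\Gamma:=\mathbb E\log(2T).$$
Therefore $\Delta\le\sqrt{8\Gamma nr}+8\Gamma$. By Jensen's inequality and $V\le128r/\eta^2$,
$$\frac{\Gamma}{nr}\le\frac\kappa n\log\Big(2e\Big(1+\frac{128n}{\kappa\eta^2}\Big)\Big)\le\frac{\eta^2}{32}$$
for a large enough $C_1$. Thus $\Delta/(nr)\le\eta/2+\eta^2/4\le\eta$. $\square$

*Proof of Lemma 5.2.* Let $X$ be the first reward of $z$ in line 6. The function $q_z(B)$ depends on the rewards of $z$ only through their sum. By symmetry and independence,
$$\mathbb E[B_zq_z(B)]=\mathbb E[Xq_z(B)]=\mathbb E[Xq_z(B^z)]=w_z\,\mathbb E\,q_z(B^z).$$
By line 9, the last expectation is $\mathbb P[z\in R_{t+1}]$. $\square$

*Proof of Lemma 5.3.* We use induction, starting from the deepest calls. If $r=1$, then $g$ is unbiased, part 2 follows from Lemma 5.1, and the expected cost is at most $nV$. So suppose that $r\ge2$, in which case $r\le\eta^2V/64$.

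We first check the hypothesis for the recursive calls. By Lemmas 5.2 and 5.1, and since $\Psi_r(w,\pi)\le\langle w,\pi\rangle\le1$,
$$\mathbb E\,w(R_{t+1}\setminus R_t)=\mathbb E\sum_zB_zq_z(B)\le r\,\mathbb E\,\Psi_r(B,\sigma(B))\le r(1+\eta)\le2r .$$
Hence $\mathbb E\,w(R_t)\le2r/\eta\le\eta V/32$, as required.

*Part 1.* By Lemma 5.2 and the induction hypothesis,
$$\begin{aligned}\mathbb E\,g^t(F)&=\mathbb E\,g'(F)+\mathbb E\,w(F\cap O_t)-\mathbb E\,w(F\cap(R_{t+1}\setminus R_t))\\&\ge\mathbb E\,w(F\cap R)-\eta-\mathbb E\,w(F\cap(R_{t+1}\setminus R_t)).\end{aligned}$$
The last terms sum over $t$ to at most $w(F)\le1$, so their average is at most $\eta$.

*Part 2.* Fix a round, and let $\sigma:=\sigma(B)$ and $f(\pi):=h(\pi)+\langle g',\pi\rangle$. The derivative of $\Psi_r(B,\pi)$ with respect to $\pi_z$ at $\sigma$ is $B_z(1-q_z(B))=g^t_z-g'_z$. Since $\sigma$ maximizes $f+\Psi_r(B,\cdot)$ and $f$ is concave, moving from $\sigma$ towards any $\pi$ shows that
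$$f(\pi)-f(\sigma)+\langle g^t-g',\pi\rangle-\langle g^t-g',\sigma\rangle\le0 .$$
Moreover, $\langle g^t-g',\sigma\rangle\le\Psi_r(B,\sigma)$, because $ra(1-a)^{r-1}\le1-(1-a)^r$ for $a\in[0,1]$. It follows that
$$\begin{aligned}\mathbb E\max_\pi[h(\pi)+\langle g^t,\pi\rangle]&\le\mathbb E\max_\pi[f(\pi)+\Psi_r(B,\pi)]\\&\le\mathbb E\max_\pi[f(\pi)+\Psi_r(A,\pi)]+2\eta\\&\le\mathbb E[h(\pi^t)+\Psi_r(A,\pi^t)+\langle w_{R_t},\pi^t\rangle]+5\eta\\&\le\mathbb E[h(\pi^t)+\langle w_R,\pi^t\rangle]+6\eta .\end{aligned}$$
The second line applies Lemma 5.1 to both samples. The third is the induction hypothesis. The fourth uses Lemma 5.1 and $\Psi_r(w_{O_t},\pi)\le\langle w_{O_t},\pi\rangle$. Averaging over $t$ proves part 2.

*Part 3.* Lines 4 and 6 cost at most $2nV/\eta\le4C_1\kappa V\eta^{-3}\log(1/\eta)$ in total. The recursive calls cost at most
$$\frac1\eta\cdot8C_1\kappa\cdot\frac{\eta V}{32}\cdot\frac8{\eta^3}\log\frac2\eta\le4C_1\kappa V\eta^{-3}\log(1/\eta).\qquad\square$$

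## 6 The lower bound

In this section we prove Theorem 3.3. Fix $r$ as in the theorem, and now write $\kappa:=D(r)/r$. Let $Z$ be a set of $K=\kappa r$ points that is shattered by the unions of at most $r$ members of $\mathcal F$.

The constants are chosen in the following order. First come the constants that we call *absolute*. Then $p\le1/C_0$ is chosen sufficiently small. Finally, $\kappa_0$ is chosen sufficiently large in terms of $p$. Throughout, $x$ is a $p$-random subset of $Z$, and $\mu:=pK$.

Shattering writes $x$ as a union of $r$ traces, which may have very different sizes. The first lemma isolates one scale.

**Lemma 6.1.** *There are an absolute constant $\alpha>0$, a set $R\subseteq Z$, an integer $s$ and a number $k$ with*
$$p\kappa/64\le s\le k\le\min(16sp^{-0.01},\ \kappa/p^3)$$
*for which the following holds. Let $\mathcal G$ be the family of traces on $Z\setminus R$ that have at most $k$ points. Call a $2s$-element subset of a member of $\mathcal G$ a block. With probability at least $1/2$, the set $x$ contains $m:=\lceil\alpha\mu/(2s)\rceil$ disjoint blocks.*

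Call such a set $x$ *rich*, and fix $m$ disjoint blocks in each rich set. A *pattern* is an $s$-element subset of a block. For each pattern $P$, fix a set $F(P)\in\mathcal G$ that contains it. Define a distribution $\nu$ on patterns as follows: draw $x$ conditioned on being rich, choose one of its $m$ blocks uniformly, and choose a uniform $s$-element subset of that block.

The blocks of $x$ may depend on all of $x$ in an arbitrary way. Nevertheless, a typical random set contains many of the patterns drawn from *other* random sets, even after deletions.

**Lemma 6.2.** *There are absolute constants $\beta,\gamma\in(0,1)$ such that, with probability at least $3/4$ over $x$,*
$$\nu\{P:P\subseteq x\setminus T\}\ge(\beta p)^s\quad\text{for all }T\subseteq Z\text{ with }|T|\le\gamma\mu .$$

This allows us to use independent patterns as decoys. We obtain a lower bound for a noiseless problem, in which a query asks whether a given point belongs to an unknown set $Y$.

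**Lemma 6.3.** *Let $Q:=\gamma\mu/10^4$. There are a menu $\mathcal M\subseteq\mathcal G$ and a random set $Y\subseteq Z$ with two properties.*

1. *Some member of $\mathcal M$ always contains at least $s$ points of $Y$.*
2. *If an algorithm makes at most $Q$ queries and outputs a member of $\mathcal M$, then with probability at least $0.9$ its output contains fewer than $3s/4$ points of $Y$.*

We deduce the theorem first, and then prove the lemmas.

*Proof of Theorem 3.3.* Let $u:=p^3/(2\kappa)$, so that $us\ge p^4/128$. Set $\epsilon_0:=p^4/1024$ and $\eta:=4\epsilon/(us)\le1$. Use the arms $Z\setminus R$, the menu of Lemma 6.3, the fees $b_F:=u|F|$, and Bernoulli rewards with
$$w_z:=u\,(1+\eta\,\mathbb I[z\in Y]).$$
Assumption 2.2 holds with $W=r$. The value of $F$ is $u\eta|F\cap Y|$, so a set with fewer than $3s/4$ points of $Y$ is not $\epsilon$-best.

Consider a successful algorithm with expected cost at most $L$. It makes at most $L/u$ pulls in expectation. We simulate it using queries. Let $\tau:=Q/(4K)$ and $n_0:=\tau^2/(u\eta^2)$. The Bernoulli divergence $\mathrm{kl}(u(1+\eta)\,\|\,u)$ is at most $2u\eta^2$. By Pinsker's inequality, the two possible laws of the first $\lfloor n_0\rfloor$ rewards of an arm are within total variation distance $\tau$. They therefore share a common component of mass $1-\tau$.

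For each arm, with probability $1-\tau$ the simulator draws these rewards from the common component, without a query. Otherwise, it queries the arm and draws them from the appropriate residual law. It also queries any arm that is pulled more than $n_0$ times, in order to generate its later rewards. The simulation is exact, and the expected number of queries is at most
$$\tau K+\frac L{un_0}=\frac Q4+\frac{L\eta^2}{\tau^2}.$$
Suppose that the last term is at most $Q/4$. By Markov's inequality, the simulator cut off at $Q$ queries succeeds with probability at least $3/4-1/2>0.1$. This contradicts Lemma 6.3. Hence $L\ge Q\tau^2/(4\eta^2)\ge cK/\epsilon^2$, where $c$ depends only on $p$.

For the statement without fees, use $w_z:=u(s/(8k)+\mathbb I[z\in Y])$. A set with fewer than $3s/4$ points of $Y$ is then suboptimal by more than $us/8\ge\epsilon_0$. The two possible means of an arm differ by $u$, so the same simulation works with $n_0:=\tau/u$. Each pull costs at least $us/(8k)$. This gives $L\ge Q\tau s/(32k)\ge cK$. $\square$

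*Proof of Lemma 6.1.* Write each subset $x$ of $Z$ as a union of at most $r$ traces. Order these traces greedily, so that each adds as many new points as possible. Let $U_t(x)$ be the union of those that add at least $t$ new points. Every trace in the list has fewer than $t$ points outside $U_t(x)$.

Let $t_i:=(p\kappa/4)p^{-i/100}$ for $0\le i\le400$. Suppose that $\mu/2\le|x|\le2\mu$. Then $|U_{t_0}(x)|\ge|x|-rt_0\ge\mu/4$. At the other end, $U_{t_{400}}(x)$ is a union of at most $2\mu/t_{400}=8p^4r$ traces. By the hypothesis of the theorem, such unions have VC dimension at most $8C_0p^4K\le p^2K$. The probability that $x$ contains such a union with at least $4p^2K=4p\mu$ points is therefore at most
$$(e/p^2)^{p^2K}\,p^{4p^2K}=(ep^2)^{p^2K}.$$
Thus, with probability at least $1/2$, we have $|x|\le2\mu$, $|U_{t_0}(x)|\ge\mu/4$ and $|U_{t_{400}}(x)|<4p\mu$.

Choose positive absolute constants $c_0:=1/4$ and $c_{i+1}\le c_i/2$ with $\omega(c_{i+1})\le c_i/16$. We may assume that $4p\le c_{400}$. By the pigeonhole principle, for some $i<400$ the family
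$$\mathcal A:=\{x:\ |x|\le2\mu,\ \ |U_{t_i}(x)|\ge c_i\mu,\ \ |U_{t_{i+1}}(x)|<c_{i+1}\mu\}$$
has probability at least $1/800\ge e^{-c_{i+1}\mu}$. Apply Lemma 2.3 with $S(x):=U_{t_{i+1}}(x)$. Let $R$ be the resulting set and $\mathcal I$ the resulting family. Put $k:=t_{i+1}$ and $s:=\lfloor t_i/8\rfloor$. These satisfy the stated inequalities.

For $y\in\mathcal I$, consider the traces in the list of $y\cup R$ that add at least $t_i$ and fewer than $t_{i+1}$ new points. Their new parts are disjoint subsets of $y$. Each has at least $t_i$ points and lies in a member of $\mathcal G$, and their total size is at least $c_i\mu/2$.

By Markov's inequality, with probability at least $1/2$ the set $x$ misses at most $c_i\mu/8$ points of some $y\in\mathcal I$. Intersect each part of this $y$ with $x$, and cut the result into blocks. This wastes fewer than $2s\le t_i/4$ points in each part. The blocks therefore cover at least $\frac34\cdot\frac12c_i\mu-\frac18c_i\mu=c_i\mu/4$ points, and we can take $\alpha:=c_{400}/4$. $\square$

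*Proof of Lemma 6.2.* Choose an absolute constant $\theta\in(0,1)$ with $\omega(\theta)\le\alpha/32$, and set $\beta:=\theta/(16e^2)$. The family
$$\mathcal D:=\{y\subseteq Z:\ \nu\{P\subseteq y\}<(\beta p)^s\}$$
is closed under taking subsets. Let $\mathcal A$ consist of its members of size at most $2\mu$. We claim that $\mathbb P[x\in\mathcal A]<e^{-\theta\mu}$.

Let $x'$ be a $\theta p$-random subset of $Z$, and let $f(S):=\mathbb P[S\cup x'\in\mathcal D]$. For $I\in\mathcal A$, define its *fingerprint* $S(I)$ as a subset $S\subseteq I$ that minimizes $f(S)e^{2|S|}$. The minimum is at most $f(\emptyset)\le1$, while $f(S)\ge\mathbb P[x'=\emptyset]\ge e^{-2\theta\mu}$. Hence $|S(I)|\le\theta\mu$.

Let $S=S(I)$. By minimality, every pattern $P\subseteq I$ has $f(S\cup P)\ge e^{-2s}f(S)$. Therefore
$$\mathbb P[P\subseteq x'\mid S\cup x'\in\mathcal D]=(\theta p)^s\,\frac{f(S\cup P)}{f(S)}\ge(\theta p/e^2)^s.\tag{2}$$
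Let $\mathcal P_S$ be the family of all patterns that satisfy (2). It depends on $I$ only through $S$. By the definition of $\mathcal D$, the left side of (2) has average less than $(\beta p)^s$ over $P\sim\nu$. Thus $\nu(\mathcal P_S)\le16^{-s}$.

Suppose that the claim is false, and apply Lemma 2.3 to the fingerprints. We obtain a single set $S$ and a family $\mathcal I$, such that every pattern contained in a member of $\mathcal I$ belongs to $\mathcal P_S$. With probability at least $7/8$, the set $x$ is at distance less than $\alpha\mu/4\le ms/2$ from a member of $\mathcal I$. Conditioned on $x$ being rich, this probability is at least $3/4$. When it happens, at least half of the $m$ blocks of $x$ have $s$ points in that member, and so contain a pattern from $\mathcal P_S$. A block has at most $4^s$ subsets. Hence $\nu(\mathcal P_S)\ge\frac384^{-s}>16^{-s}$, a contradiction. This proves the claim.

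Now choose $\gamma$ with $H(\gamma)\le\theta/2$. For a fixed $T$, we have $\mathbb P[T\subseteq x,\ x\setminus T\in\mathcal A]\le(2p)^{|T|}\,\mathbb P[x\in\mathcal A]$. By (1), the conclusion of the lemma fails with probability at most $\mathbb P[|x|>2\mu]+e^{-\theta\mu/2}\le1/4$. $\square$

*Proof of Lemma 6.3.* Say that a set $y$ *crowds* $F$ if $|F\cap y|\ge s/2$. For $F\in\mathcal G$, the binomial tail bound $\mathbb P[|F\cap x|\ge t]\le(ekp/t)^t$ and the inequality $k\le16sp^{-0.01}$ give
$$\mathbb P[x\text{ crowds }F]\le p^{0.45s},\qquad\nu\{P:|P\cap F|\ge s/4\}\le2\,\mathbb P[|F\cap x|\ge s/4]\le p^{0.2s}.\tag{3}$$
Define
$$\mathcal N:=\{y\subseteq Z:\ \nu\{P:y\text{ crowds }F(P)\}\le p^{0.4s}\}.$$
This family is closed under taking subsets. By (3) and Markov's inequality, $\mathbb P[x\in\mathcal N]\ge3/4$.

*The decoys.* Let $P_1,P_2,\dots$ be drawn from $\nu$, independently of each other and of $x$. Let $a_j$ be the probability that $P_1,\dots,P_j$ are disjoint and $x\cup P_1\cup\dots\cup P_j\in\mathcal N$. Adding a fixed set to $x$ has the same effect as conditioning $x$ to contain it. So for $(j-1)s\le\gamma\mu$, Lemma 6.2 gives
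$$a_j=p^{-js}\,\mathbb P[x\in\mathcal N,\text{ and }P_1,\dots,P_j\text{ are disjoint subsets of }x]\ge\beta^{js}/2 .$$
Let $J:=\lfloor\gamma\mu/(2s)\rfloor$. The product of the ratios $a_{j+1}/a_j$ over $J\le j\le2J$ is at least $\beta^{(2J+1)s}/2$. We can therefore fix $j$ such that
$$j+1\ge\gamma\mu/(2s),\qquad a_{j+1}/a_j\ge\beta^{2s}/2\ge p^{0.01s}.\tag{4}$$

*The instance.* Draw $M:=\lceil Kp^{-0.1s}\rceil$ patterns independently from $\nu$, and let $\hat\nu$ be their empirical distribution. The menu consists of the sets $F(P)$ of these patterns. For a set $y$, let $\mathrm{cl}(y)$ be obtained from $y$ by deleting all points of all menu sets that $y$ crowds. Every menu set has fewer than $s/2$ points of $\mathrm{cl}(y)$.

For $\lambda\in\{\nu,\hat\nu\}$, let $\mathbb P_\lambda$ and $\mathbb E_\lambda$ refer to the following experiment. Draw $x,P_1,\dots,P_j$ as above, and independently draw $P\sim\lambda$. Put
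$$y:=x\cup P_1\cup\dots\cup P_j,\qquad Y:=\mathrm{cl}(y)\cup P .$$
Let $E$ be the event that $P_1,\dots,P_j,P$ are disjoint and $y\cup P\in\mathcal N$. Thus $\mathbb P_\nu[E]=a_{j+1}$.

The random set in the lemma is $Y$ under $\mathbb P_{\hat\nu}[\,\cdot\mid E]$. Property 1 holds because $F(P)$ is on the menu. Say that an algorithm *misses* if its output contains fewer than $s/4$ points of $P$. Its output then contains fewer than $3s/4$ points of $Y$. It therefore suffices to show that, for a suitable menu, every deterministic algorithm with at most $Q$ queries misses with probability at least $0.9$. Randomized algorithms are mixtures of these.

*Symmetry under $\nu$.* Let $H_{\mathcal M}$ be the union of the menu sets crowded by $y\cup P$. The law of $y\cup P$ under $\mathbb P_\nu[\,\cdot\mid E]$ does not depend on the menu, and is supported on $\mathcal N$. So the average of $\mathbb E_\nu[|H_{\mathcal M}|\mid E]$ over the random menu is at most $kMp^{0.4s}\le2kKp^{0.3s}$. By (4), this is at most $(j+1)/400$ when $s$ is large. With probability at least $3/4$, the menu thus satisfies
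$$\mathbb E_\nu[|H_{\mathcal M}|\mid E]\le(j+1)/100.\tag{5}$$

Fix such a menu and an algorithm. Under $\mathbb P_\nu[\,\cdot\mid E]$, the $j+1$ patterns are disjoint and exchangeable. Hence $P$ meets $H_{\mathcal M}$ with probability at most $0.01$. Likewise, the run on the input $\mathrm{cl}(y\cup P)$ queries more than $s/100$ points of $P$ with probability at most $100Q/(s(j+1))\le0.02$. If $P$ avoids $H_{\mathcal M}$, then this input equals $Y$.

Let $G$ be the event that $E$ holds, $P$ avoids $H_{\mathcal M}$, and the run on $Y$ queries at most $s/100$ points of $P$. We have shown that $\mathbb P_\nu[G]\ge0.97a_{j+1}$.

*A change of measure.* To pass from $\nu$ to $\hat\nu$, we describe the run in terms of an input that does not involve $P$. Let $T$ be the set of queried points and $\hat F$ the output when the input is $\mathrm{cl}(y)$. Define
$$\phi_0:=p^{-|P\cap T|}\cdot\mathbb I\big[E,\ P\cap T\subseteq\mathrm{cl}(y),\ |P\cap T|\le s/100\big],\qquad\phi:=\phi_0\cdot\mathbb I\big[|P\cap\hat F|<s/4\big].$$
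We claim that for either $\lambda$,
$$\mathbb P_\lambda[G]\le\mathbb E_\lambda\phi_0,\qquad\mathbb E_\lambda\phi\le\mathbb P_\lambda[E\text{ holds and the algorithm misses}].\tag{6}$$

To prove this, fix disjoint $P_1,\dots,P_j,P$. For any $x$, let $x^+$ be $x$ together with the points of $P$ that are queried in the run on $Y$.

Consider a value $x_0$ with $\phi_0>0$, and let $y_0$ and $T_0$ be the corresponding sets. The set $A:=P\cap T_0$ lies in $\mathrm{cl}(y_0)$, and by disjointness it also lies in $x_0$. Call $\{x:x\cup A=x_0\}$ the *cell* of $x_0$. Its probability is $p^{-|A|}$ times that of $x_0$. No menu set crowded by $y_0$ meets $A$. So for each $x$ in the cell, $y$ and $y_0$ crowd the same menu sets. Consequently $Y$ agrees with $\mathrm{cl}(y_0)$ on $T_0$, and the runs on these two inputs coincide. In particular $x^+=x_0$, so different cells are disjoint. Also $y\cup P=y_0\cup P$, so $E$ holds throughout the cell. If $\phi>0$ at $x_0$, then the algorithm misses throughout the cell. This proves the second inequality in (6).

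Conversely, suppose that $G$ holds at $x$, and let $y^+$ correspond to $x^+$. All sets between $y$ and $y\cup P$ crowd the same menu sets, and none of these menu sets meets $P$. Hence $\mathrm{cl}(y^+)$ agrees with $Y$ at every point queried in the run on $Y$, and the two runs coincide. It follows that $\phi_0>0$ at $x^+$, and that $x$ lies in the cell of $x^+$. This proves the first inequality.

The functions $\phi_0$, $\phi$ and $\mathbb I[E]$ take values in $[0,p^{-0.01s}]$. They vanish unless $P_1,\dots,P_j$ are disjoint and $y\in\mathcal N$, which has probability $a_j$. Since $\hat F$ is independent of $P$, inequalities (3), (4) and (6) give
$$\mathbb E_\nu\phi\ge0.97a_{j+1}-p^{0.19s}a_j\ge0.96a_{j+1}.$$

*Choosing the menu.* Given $x$ and disjoint $P_1,\dots,P_j$, both $\phi$ and $\mathbb I[E]$ are functions of $P$. They are specified by five subsets of $Z$, namely $y$, $\bigcup_iP_i$, $\mathrm{cl}(y)$, $T$ and $\hat F$. Over all menus and all algorithms, there are thus at most $2\cdot32^K$ such functions. By Hoeffding's inequality, the probability that any of them has means under $\nu$ and $\hat\nu$ that differ by more than $p^{0.02s}$ is at most
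$$4\cdot32^K\exp(-2Kp^{-0.04s})\le1/4 .$$
Fix a sample for which this does not happen and (5) holds. Replacing $\nu$ with $\hat\nu$ then changes each of $\mathbb E\phi$ and $\mathbb P[E]$ by at most $p^{0.02s}a_j\le0.01a_{j+1}$, for every algorithm. By (6), the algorithm misses under $\mathbb P_{\hat\nu}[\,\cdot\mid E]$ with probability at least $0.95/1.01>0.9$. $\square$

This completes the proof of Theorem 3.3.

## 7 Conclusion

For independent bounded rewards and fixed accuracy, we determined up to constant factors the worst-case price of choosing a set from any VC class in the pay-per-reward setting. The linear cost known for single arms extends exactly to the classes whose $r$-fold unions have VC dimension $O(r)$. The dependence on $\epsilon$ remains open. The extra factor of $1/\epsilon$ in our upper bound comes from the fresh samples in the rounds of Refine, and we do not know whether it is necessary.

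# Supplementary Material

## A Proof of Lemma 2.3

Write $H:=H(\gamma)\ge\gamma$. By (1), some set $S$ satisfies
$$\mathbb P[x\in\mathcal A,\ S(x)=S]\ge(2p)^{|S|}e^{-2H\mu}.$$
Deleting $S$ from a set that contains it multiplies the probability of that set by $((1-p)/p)^{|S|}\ge(2p)^{-|S|}$. Hence $\mathbb P[x\in\mathcal I]\ge e^{-2H\mu}$.

Let $y$ have the law of $x$ conditioned on $\mathcal I$. Generate $x$ and $y$ together, one point at a time, using the same uniform random variable for both. Let $q_z$ be the conditional probability that $z\in y$, given the earlier coordinates of $y$. Then $\mathbb E|x\triangle y|=\sum_z\mathbb E|q_z-p|$.

The chain rule for relative entropy gives $\sum_z\mathbb E\,\mathrm{kl}(q_z\|p)\le2H\mu$. We also have $\sum_z\mathbb E[p+q_z]=\mu+\mathbb E|y|\le3\mu$. Since $\mathrm{kl}(q\|p)\ge(q-p)^2/(2(p+q))$, the Cauchy–Schwarz inequality gives
$$\mathbb E|x\triangle y|\le\sqrt{2\cdot2H\mu\cdot3\mu}=\omega(\gamma)\mu.\qquad\square$$

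## B Proof of Corollary 3.4

A *$\rho$-net* of a finite set $Z$ is a subset that meets every trace with at least $\rho|Z|$ points. Suppose that $Z$ is shattered by unions of at most $r$ sets, and let $N\subseteq Z$ have at most $|Z|/2$ points. Then $Z\setminus N$ is a union of at most $r$ traces, one of which has at least $|Z|/(2r)$ points. So $N$ is not a $1/(2r)$-net. Consequently, $D(r)$ is at most twice the worst-case size of a smallest $1/(2r)$-net.

*Disks and halfspaces in $\mathbb R^3$.* These classes have $\rho$-nets of size $O(1/\rho)$ [15]. Hence $D(r)=O(r)$, and Theorem 3.2 applies.

*Halfspaces in $\mathbb R^d$ with $d\ge4$.* Here $D(r)=\Theta(dr\log(2r))$, with universal constants [2, 9].

*Rectangles.* There are $\rho$-nets of size $O(\rho^{-1}\log\log\rho^{-1})$ [1], so $D(r)=O(r\log\log r)$. For the reverse bound, let $n$ be large and let $k:=\lceil(\log_2\log_2n)/5\rceil$. By [17, Lemma 3.1], some set of $n$ points has no $(k/n)$-net of size at most $n/2$. Thus each of its subsets with at least $n/2$ points contains a trace with at least $k$ points.

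By removing such traces one at a time, we see that each subset with at least $3n/4$ points contains a union of at most $n/k$ traces that has at least $n/4$ points. A $0.9$-random subset has at least $3n/4$ points with probability at least $1/2$. It contains any fixed union of this kind with probability at most $0.9^{n/4}$. There are therefore $e^{\Omega(n)}$ distinct unions, and Sauer's lemma gives $D(\lfloor n/k\rfloor)=\Omega(n)$. Hence $D(r)=\Theta(r\log\log r)$.

In the last two cases, all sufficiently large $r$ satisfy the hypotheses of Theorem 3.3, with a universal $C_0$. That theorem with $r=\lfloor W\rfloor$ gives the lower bounds, and Theorem 3.2 gives the upper bounds. $\square$
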